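\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bk}{\mathbf k}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\bF}{\mathbf F}
\newcommand{\W}{\mathbf W^{a,b}_{A_\beta}(\Psi)}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{An elementary proof of a sampling recovery bound for classes
with a structural condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solodov and Temlyakov estimated the error of sampling recovery on classes
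defined by the size of the coefficients in dyadic hyperbolic layers, and showed
that the Weak Orthogonal Matching Pursuit attains their estimate. Known proofs of
such results rest on two substantial theorems: two-sided universal discretization
(the restricted isometry property) and a Lebesgue-type inequality for the greedy
algorithm. We give a short proof that uses neither. A comparison of distribution
functions gives a one-sided discretization inequality, and a direct induction
shows that this inequality is all the algorithm needs. The only result quoted
without proof is Hoeffding's inequality. The argument covers general Riesz
systems and the trigonometric system at once, with $v(\log(2v))^3$ points in
both cases.
\end{abstract}

{\it Keywords and phrases}: Sampling recovery, one-sided discretization, greedy
algorithm, hyperbolic cross.

{\it MSC classification:} Primary 41A46; Secondary 41A63, 42A05, 65J05.

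\section{Introduction}
\label{I}

This note is devoted to the main theorem of the paper \cite{ST} by Solodov and
Temlyakov. The survey \cite{DTs} describes the place of that theorem in the
theory of sampling recovery. Our goal is to prove it, including its algorithmic
part, from first principles. We first state the results. Further notation and the
algorithm are given in Sections \ref{DN} and \ref{K}.

The letters $C$ and $c$ stand for positive constants, which may change from line
to line. We write $x\ll y$ if $x\le Cy$ with $C$ depending only on the parameters
$a,b,\beta,d$ of the class defined below, and $x\asymp y$ if $x\ll y\ll x$. The
symbol $\log$ means $\log_2$, and $[x]$ is the integer part of $x$.

Let $\Omega\subset\R^d$ be a compact set with a Borel probability measure $\mu$.
The norm of $L_p(\Omega,\mu)$ is denoted by $\|\cdot\|_p$, and $\|\cdot\|_\infty$
is the uniform norm. The error of optimal recovery of a class
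$\bF\subset\mathcal C(\Omega)$ from $m$ function values is
$$
\varrho_m^o(\bF,L_p):=\inf_{\xi^1,\dots,\xi^m\in\Omega}\
\inf_{\mathcal M:\bbC^m\to L_p}\ \sup_{f\in\bF}
\|f-\mathcal M(f(\xi^1),\dots,f(\xi^m))\|_p .
$$
A system $\Psi=\{\psi_\bk\}_{\bk\in\Z^d}\subset\mathcal C(\Omega)$ is called a
uniformly bounded Riesz system if
\begin{equation}\label{ub}
\|\psi_\bk\|_\infty\le1,\qquad \bk\in\Z^d,
\end{equation}
and, for some $0<R_1\le R_2<\infty$ and all finite sums,
\begin{equation}\label{Riesz}
R_1\Big(\sum_\bk|z_\bk|^2\Big)^{1/2}\le\Big\|\sum_\bk z_\bk\psi_\bk\Big\|_2
\le R_2\Big(\sum_\bk|z_\bk|^2\Big)^{1/2}.
\end{equation}
With $\bs$ running over vectors of $d$ nonnegative integers, put
$$
\rho(\bs):=\{\bk\in\Z^d:\ [2^{s_i-1}]\le|k_i|<2^{s_i},\ i=1,\dots,d\},
$$
$$
\Delta Q_j:=\bigcup_{\|\bs\|_1=j}\rho(\bs),\qquad
Q_n:=\bigcup_{j\le n}\Delta Q_j,\qquad \bar j:=\max(j,1).
$$
Let $a>0$, $b\in\R$, $\beta\in(0,1]$. The class $\W$ consists of the functions
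$f=\sum_\bk a_\bk\psi_\bk$ with
\begin{equation}\label{W}
\Big(\sum_{\bk\in\Delta Q_j}|a_\bk|^\beta\Big)^{1/\beta}
\le2^{-aj}(\bar j)^{(d-1)b},\qquad j=0,1,\dots.
\end{equation}

\begin{Theorem}[{\cite[Theorems 1.2 and 1.3]{ST}}]\label{TST}
Let $\Psi$ satisfy \eqref{ub} and \eqref{Riesz}, and let $2\le p<\infty$. There are
$c=c(a,b,\beta,p,R_1,R_2,d)$ and $C=C(a,b,\beta,p,d)$ such that
$$
\varrho_m^o(\W,L_p)\le Cv^{1-1/p-1/\beta-a}(\log(2v))^{(d-1)(a+b)}
$$
whenever $v\in\N$ and $m\ge cv(\log(2v))^4$. For the trigonometric system
$m\ge cv(\log(2v))^3$ is enough. In both cases the Weak Orthogonal Matching
Pursuit (WOMP) attains the bound.
\end{Theorem}

We prove it in the following form.

\begin{Theorem}\label{MT}
Let $\Psi$ satisfy \eqref{ub} and the left inequality in \eqref{Riesz}, and let
$t\in(0,1]$. There are $c>0$ and $D\in\N$, depending only on $a,b,\beta,d,R_1,t$,
with the following property. For any $v\in\N$ and
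$$
m\ge cv(\log(2v))^3
$$
there exist a finite set $Q\subset\Z^d$ and points $\xi^1,\dots,\xi^m\in\Omega$
such that for every $f\in\W$ the WOMP with weakness parameter $t$, run on these
points with the system $\{\psi_\bk\}_{\bk\in Q}$, gives after $Dv$ iterations an
approximant $G_{Dv}$ with
\begin{equation}\label{main}
\|f-G_{Dv}\|_p\le v^{1-1/p-1/\beta-a}(\log(2v))^{(d-1)(a+b)},
\qquad 2\le p\le\infty .
\end{equation}
\end{Theorem}

The approximant is computed from $f(\xi^1),\dots,f(\xi^m)$ alone. Hence Theorem
\ref{MT}, with any fixed $t$, contains every assertion of Theorem \ref{TST}.

\section{Historical remarks}
\label{H}

The proof in \cite{ST} combines three tools. The first is two-sided discretization
of the $L_2$ norm on all sparse polynomials, taken from \cite{DT} and, for the
trigonometric system, from \cite{Bour} and \cite{HR}. These results are proved by
chaining. The second is the Lebesgue-type inequality for the WOMP from \cite{LT},
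which develops a theorem of Zhang \cite{Z} (see also \cite{CDD}). The third is
greedy $v$-term approximation in uniformly smooth Banach spaces, applied to each
hyperbolic layer.

The shortest route known to us is that of Moeller, Neumayer, Pozharska, Sommerfeld
and Ullrich \cite[Theorem 2.9]{MNPSU}, who treat orthonormal systems and $t=1$.
They avoid the third tool by working with the $\ell_1$ tail of the coefficients and
interpolating between $L_2$ and $L_\infty$. We do the same. The first two tools,
however, are quoted there as well. Adcock, Brugiapaglia and Gupta
\cite[Theorem 1.1]{ABG} give a similar estimate for Riesz systems and a decoder
based on $\ell_1$ minimization, relying on the chaining theorem of \cite{BDJR}.
Their estimate already involves only three logarithms and allows $p=\infty$. So
the contribution of this note is the proof, in which the first two tools are
replaced by Lemmas \ref{L1} and \ref{L2}. We now describe the origin of the ideas
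behind these lemmas.

The statement of Lemma \ref{L1} is a weak, one-sided form of
\cite[Theorem 3.1]{HR} and \cite[Theorem 1.1]{BDJR}. Inequalities of this shape
are also known in learning theory \cite{SST}, and a recent entropic approach to
restricted isometry is given in \cite{BIK}. The closest earlier proof is that of
Haviv and Regev \cite[Section 3]{HR}. As they do, we use Maurey's random averages
(see \cite{P}), with about $\la^{-2}$ terms, up to a logarithm, at the level $\la$.
They combine the averages of all levels into one approximation of $|g|^2$, count
the resulting tuples, and keep track of exceptional sets. We do not approximate
$|g|^2$ at all. We compare the two distribution functions of $|g|$ at a single
level and then integrate. The single-level step is the argument used by Schapire,
Freund, Bartlett and Lee \cite{SFBL} for margins of voting classifiers, with a
multiplicative deviation bound in place of an additive one.

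The estimate of one iteration in Lemma \ref{L2} goes back to DeVore and Temlyakov
\cite{DeT}. Gao, Ing and Yang \cite{GIY} and Ing \cite{Ing} showed that it yields
faster power rates when the Gram matrix is bounded from below. In our setting the
sampled Gram matrix is in general singular. In \cite{Ing} it is compared with the
true one entry by entry, which covers about $(m/\log|Q|)^{1/2}$ iterations. We
observe that the one-sided inequality, applied to the residual itself, is enough
for a number of iterations equal to $m$ up to logarithms.

We do not reprove two-sided discretization or the Lebesgue-type inequality for
individual functions. The saving comes from the fact that Theorem \ref{TST} needs
neither of them.

\section{Some definitions and notations}
\label{DN}

For points $\xi=(\xi^1,\dots,\xi^m)$ of $\Omega$, not necessarily distinct, put
$$
\mu_m:=\frac1m\sum_{j=1}^m\delta_{\xi^j},\qquad
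\langle f,g\rangle_\xi:=\int_\Omega f\bar g\,d\mu_m,\qquad
\|f\|_\xi:=\langle f,f\rangle_\xi^{1/2}.
$$

\begin{Definition}\label{D1}
Let $Q\subset\Z^d$ be finite and let $\eta>0$. We say that $\xi$ provides
$(Q,\eta)$-discretization if for every $g=\sum_{\bk\in Q}z_\bk\psi_\bk$
\begin{equation}\label{disc}
\|g\|_2\le8\|g\|_\xi+\eta\sum_{\bk\in Q}|z_\bk| .
\end{equation}
\end{Definition}

For a summable sequence $\{a_\bk\}$ we denote by $a_1^*\ge a_2^*\ge\cdots$ the
nonincreasing rearrangement of $\{|a_\bk|\}$. Under \eqref{ub} a series in $\Psi$
with summable coefficients converges uniformly, so the left inequality in
\eqref{Riesz} extends to such series. Also, $R_1\le\|\psi_\bk\|_2\le1$.

\section{Some known results}
\label{K}

We recall the algorithm in the form in which it is applied in \cite{ST}.

\medskip
{\bf Weak Orthogonal Matching Pursuit (WOMP).} Let $Q$, $\xi$, $t\in(0,1]$ and $f$
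be given. Start from $S_0:=\emptyset$, $G_0:=0$, $r_0:=f$. For $n=0,1,\dots$ take
any $\bk_n\in Q$ with
$$
|\langle r_n,\psi_{\bk_n}\rangle_\xi|\ge tM_n,\qquad
M_n:=\max_{\bk\in Q}|\langle r_n,\psi_\bk\rangle_\xi| .
$$
Put $S_{n+1}:=S_n\cup\{\bk_n\}$, let $G_{n+1}$ minimize $\|f-G\|_\xi$ over
$G\in\operatorname{span}\{\psi_\bk:\bk\in S_{n+1}\}$, and put $r_{n+1}:=f-G_{n+1}$.
\medskip

Our estimates hold for all admissible choices. By minimality,
$\langle r_n,\psi_\bk\rangle_\xi=0$ for $\bk\in S_n$. Comparing $r_{n+1}$ with
$r_n-\langle r_n,\psi_{\bk_n}\rangle_\xi\psi_{\bk_n}$ and using
$\|\psi_{\bk_n}\|_\xi\le1$, we also get
\begin{equation}\label{step}
\|r_{n+1}\|_\xi^2\le\|r_n\|_\xi^2-t^2M_n^2 .
\end{equation}

\begin{Theorem}[Hoeffding \cite{Hoe}]\label{TH}
If $X_1,\dots,X_n$ are independent copies of a random variable $X$ with values in
$[-1,1]$, then for $\la>0$
$$
\bbP\Big\{\Big|\frac1n\sum_{i=1}^nX_i-\bbE X\Big|>\la\Big\}\le2\exp(-n\la^2/2).
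$$
\end{Theorem}

\section{New proof}
\label{N}

We first find the points, then analyze the algorithm, and finally turn to the
class.

\begin{Lemma}\label{L1}
Let $\Psi$ satisfy \eqref{ub} and let $|Q|=N\ge1$. For every $m\in\N$ there are $m$
points which provide $(Q,\eta)$-discretization with
$$
\eta^2=C_0\,m^{-1}(\log(2m))^2\log(2N),
$$
where $C_0$ is an absolute constant.
\end{Lemma}

\begin{proof}
Let $\Phi$ consist of the functions $\pm\operatorname{Re}\psi_\bk$ and
$\pm\operatorname{Im}\psi_\bk$, $\bk\in Q$. Let $\Phi_n$ be the set of averages
$(\varphi_1+\dots+\varphi_n)/n$ with $\varphi_i\in\Phi$, so that
$|\Phi_n|\le(4N)^n$. Put $\la_n:=(2\ln(2m)/n)^{1/2}$.

Draw $\xi^1,\dots,\xi^m$ independently according to $\mu$. For a fixed Borel set
$E$,
$$
\bbE\exp(-m\mu_m(E))=\big(1-(1-1/e)\mu(E)\big)^m\le\exp(-m\mu(E)/2).
$$
By Markov's inequality, $\mu(E)>2\mu_m(E)+2y/m$ has probability at most
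$\exp(-y)$. Apply this with $y=n\ln(12N)$ to the sets $E=\{|h|>2\la_n\}$,
$h\in\Phi_n$. Since $\sum_{n\ge1}(4N)^n(12N)^{-n}=1/2$, we can fix the points so
that for all $n\in\N$ and all $h\in\Phi_n$
\begin{equation}\label{h}
\mu\{|h|>2\la_n\}\le2\mu_m\{|h|>2\la_n\}+\frac{2n\ln(12N)}m .
\end{equation}

Let $g$ belong to the convex hull $\conv\Phi$. Then $g$ is the expectation of a
random element of $\Phi$. Let $h\in\Phi_n$ be the average of $n$ independent copies
of this element. By Theorem \ref{TH}, $\bbP\{|h(\bx)-g(\bx)|>\la_n\}\le1/m$ for
each $\bx\in\Omega$. Therefore
$$
\mathbf 1_{\{|g|>3\la_n\}}(\bx)-\frac1m\le\bbP\{|h(\bx)|>2\la_n\}
\le\mathbf 1_{\{|g|>\la_n\}}(\bx)+\frac1m .
$$
Taking the expectation over $h$ in \eqref{h} and using $3\le2n\ln(12N)$, we get
$$
\mu\{|g|>3\la_n\}\le2\mu_m\{|g|>\la_n\}+\frac{4n\ln(12N)}m .
$$
Given $\la\in(0,1]$, take $n=[2\la^{-2}\ln(2m)]\ge1$. Then
$\la\le\la_n\le\sqrt2\,\la$, and so
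\begin{equation}\label{weak}
\mu\{|g|>5\la\}\le2\mu_m\{|g|>\la\}+\frac{8\ln(2m)\ln(12N)}{m\la^2}.
\end{equation}
We use \eqref{weak} for $\la\ge m^{-1/2}$ and the trivial bound $1$ for smaller
$\la$. As $|g|\le1$, this gives, with an absolute constant $C$,
\begin{equation}\label{real}
\|g\|_2^2=50\int_0^1\la\,\mu\{|g|>5\la\}\,d\la
\le50\|g\|_\xi^2+\frac{C(\log(2m))^2\log(2N)}m .
\end{equation}

By homogeneity it is enough to prove \eqref{disc} when $\sum|z_\bk|=1/2$. In this
case the real and imaginary parts of $\sum z_\bk\psi_\bk$ lie in $\conv\Phi$. We add
the inequalities \eqref{real} for these two functions and take the square root.
\end{proof}

\begin{Lemma}\label{L2}
Let $\Psi$ satisfy \eqref{ub} and the left inequality in \eqref{Riesz}. Let
$v\in\N$, and let $\xi$ provide $(Q,\eta)$-discretization with
$\eta\le R_1/(4\sqrt v)$. For $\eps,\kappa>0$ put $\eps_s:=\eps(v/s)^\kappa$.
Suppose that $f=\sum_\bk a_\bk\psi_\bk$ satisfies
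\begin{equation}\label{tails}
\sum_{\bk\notin Q}|a_\bk|\le\eps,\qquad
\sum_{i\ge s}a_i^*\le\sqrt s\,\eps_s,\quad s=1,\dots,v.
\end{equation}
Then the residual of the WOMP after $v$ iterations satisfies
$$
\|r_v\|_p\le C(\kappa,t,R_1)\,v^{1/2-1/p}\eps,\qquad 2\le p\le\infty .
$$
\end{Lemma}

\begin{proof}
Denote $e_n:=\|r_n\|_\xi$. This sequence is nonincreasing.

{\it Step 1. The discrete error controls the true error.} Fix $0\le n\le v$ and
write $r_n=\sum_\bk z_\bk\psi_\bk$. Then $z_\bk=a_\bk$ for $\bk\notin S_n$, and
$(\sum|z_\bk|^2)^{1/2}\le R_1^{-1}\|r_n\|_2$. In the sum below, apply the
Cauchy--Schwarz inequality to the terms that are among the $s-1$ largest
coefficients of $f$, and \eqref{tails} to the others. Since $R_1\le1$, we get
\begin{equation}\label{out}
\sum_{\bk\notin S_n}|a_\bk|\le R_1^{-1}\sqrt s\,(\|r_n\|_2+\eps_s),
\qquad s=1,\dots,v.
\end{equation}
Take $s=v$ and use the Cauchy--Schwarz inequality also on $S_n$, where
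$|S_n|\le v$:
\begin{equation}\label{l1}
\|r_n\|_\infty\le\sum_\bk|z_\bk|\le2R_1^{-1}\sqrt v\,(\|r_n\|_2+\eps).
\end{equation}
The polynomial $g:=\sum_{\bk\in Q}z_\bk\psi_\bk$ satisfies
$\|r_n-g\|_\infty\le\eps$. So \eqref{disc} and \eqref{l1} give
$\|r_n\|_2\le\eps+8(e_n+\eps)+\frac12(\|r_n\|_2+\eps)$, that is,
\begin{equation}\label{l2}
\|r_n\|_2\le16e_n+19\eps .
\end{equation}

{\it Step 2. One iteration.} Let $n\le v$, $1\le s\le v$, and suppose that
$e_n>2\eps_s$. Since $\eps\le\eps_s$, \eqref{l2} shows that the right side of
\eqref{out} is at most $26R_1^{-1}\sqrt s\,e_n$. The residual is orthogonal to the
chosen elements. Treating $\bk\in Q$ and $\bk\notin Q$ separately, we obtain
$$
e_n^2=\sum_{\bk\notin S_n}\overline{a_\bk}\,\langle r_n,\psi_\bk\rangle_\xi
\le26R_1^{-1}\sqrt s\,e_nM_n+\eps e_n .
$$
As $\eps<e_n/2$, it follows that $M_n\ge R_1e_n/(52\sqrt s)$. By \eqref{step}, with
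$\gamma:=(tR_1/52)^2$,
\begin{equation}\label{contr}
e_{n+1}\le e_n\exp(-\gamma/(2s))\qquad\text{if}\quad e_n>2\eps_s .
\end{equation}

{\it Step 3. Induction.} Put $L:=\lceil4\kappa/\gamma\rceil$. We claim that
$$
e_{L(s-1)}\le2\eps_s,\qquad s=1,\dots,\lceil v/L\rceil .
$$
For $s=1$ we have $e_0\le\sum|a_\bk|\le\eps_1$. Suppose that the claim holds for
$s-1\ge1$ and fails for $s$. Then \eqref{contr} applies to every $n\le L(s-1)$, and
$$
e_{L(s-1)}\le e_{L(s-2)}\exp(-2\kappa/s)\le2\eps_{s-1}\exp(-2\kappa/s)\le2\eps_s,
$$
because $\eps_{s-1}/\eps_s=(1+1/(s-1))^\kappa\le\exp(2\kappa/s)$. This
contradiction proves the claim.

The case $s=\lceil v/L\rceil$ gives $e_v\le2L^\kappa\eps$. By \eqref{l2} and
\eqref{l1},
$$
\|r_v\|_2\le51L^\kappa\eps,\qquad
\|r_v\|_\infty\le104R_1^{-1}L^\kappa\sqrt v\,\eps .
$$
It remains to use $\|r_v\|_p\le\|r_v\|_2^{2/p}\|r_v\|_\infty^{1-2/p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT}]
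Put
$$
\theta:=(d-1)(a+b),\qquad w(s):=s^{1/2-1/\beta-a}(\log(2s))^\theta,\qquad
\kappa:=1/\beta+a+|\theta| .
$$
For $x,y\ge1$ we have
\begin{equation}\label{log}
1\le\frac{\log(2xy)}{\log(2y)}\le\log(2x)\le2x .
\end{equation}
Hence $w(s)\ll(v/s)^\kappa w(v)$ for $1\le s\le v$. In particular,
$v^{-\kappa}\ll w(v)$.

We check \eqref{tails} by the classical argument of Stechkin. Let $f\in\W$. Since
$|\rho(\bs)|=2^{\|\bs\|_1}$, we have $|Q_0|=1$ and
$|Q_n|\asymp2^n(\bar n)^{d-1}$. Summing \eqref{W} over $j>n$ gives
$$
\sum_{\bk\notin Q_n}|a_\bk|\le
B_n:=\Big(\sum_{\bk\notin Q_n}|a_\bk|^\beta\Big)^{1/\beta}
\ll2^{-an}(\bar n)^{(d-1)b}\ll2^{-an/2}.
$$
Take $Q:=Q_l$ with $l:=\lceil(2\kappa/a)\log v\rceil$. Then
$\log(2|Q|)\ll\log(2v)$ and $\sum_{\bk\notin Q}|a_\bk|\ll v^{-\kappa}\ll w(v)$.

For $s\ge2$ let $n$ be the largest integer with $|Q_n|\le s/2$. Then
$s\asymp2^n(\bar n)^{d-1}$ and $\bar n\asymp\log(2s)$, so that
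$B_n\ll s^{-a}(\log(2s))^\theta$. Further, $\sum_{i>s/2}(a_i^*)^\beta\le B_n^\beta$,
which implies $a_s^*\le(2/s)^{1/\beta}B_n$. Therefore
$$
\sum_{i\ge s}a_i^*\le(a_s^*)^{1-\beta}B_n^\beta\le(2/s)^{1/\beta-1}B_n
\ll\sqrt s\,w(s).
$$
The resulting bound also holds for $s=1$, as $\sum|a_\bk|\le1+B_0\ll1$. Thus
\eqref{tails} holds with $\eps=C(a,b,\beta,d)w(v)$.

Take the points from Lemma \ref{L1} for this $Q$. Write $m=xv(\log(2v))^3$, where
$x\ge c_1\ge1$. Then $\log(2m)\le(4+\log x)\log(2v)$, whence
$\eta^2\ll(4+\log x)^2/(xv)$. So $\eta\le R_1/(4\sqrt v)$ if
$c_1=c_1(a,b,\beta,d,R_1)$ is large enough. Neither $Q$ nor the points depend on
$f$. Lemma \ref{L2} now gives, for $m\ge c_1v(\log(2v))^3$ and $2\le p\le\infty$,
\begin{equation}\label{last}
\|f-G_v\|_p\le C_1v^{1-1/p-1/\beta-a}(\log(2v))^\theta,
\qquad C_1=C_1(a,b,\beta,d,R_1,t).
\end{equation}

Finally, we remove the constant $C_1$. Choose $D\in\N$ with
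$C_1D^{-a}(\log(2D))^{|\theta|}\le1$ and apply \eqref{last} with $Dv$ in place of
$v$. By \eqref{log} and the inequality $1-1/p-1/\beta\le0$, we obtain \eqref{main}
with $c:=c_1D(\log(2D))^3$.
\end{proof}

\end{document}
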